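# When Monotonic Effects Make a Causal Effect Estimable: A Criterion for Coherent Signed Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect identified by covariate adjustment need not admit a uniformly consistent estimator. We study when the signs on a causal directed acyclic graph supply one, without assuming smoothness or the existence of densities. The graphs considered are fully observed and have baseline covariates, finite-valued treatments satisfying positivity, and a bounded outcome that may depend on every discrete variable. They are also required to be coherent: the directed paths that run through real-valued covariates from one such covariate to another must have a common sign. For these graphs a necessary and sufficient graphical criterion is given. When it holds, stratification on sample quantiles converges uniformly at a polynomial rate. When it fails, no estimator is uniformly consistent. If all covariates are real-valued, the criterion says that no covariate has an ambiguous sign both for the outcome and for a treatment. With discrete covariates, deciding the criterion is coNP-complete. On graphs satisfying the criterion, the theory also gives a uniformly asymptotically valid test for mediator-outcome confounding.

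**Keywords:** directed acyclic graphs, monotonicity, Ramsey theory, residual confounding, uniform consistency

## 1. Introduction

Signs on the edges of a directed acyclic graph have mainly been used to deduce inequalities. Wellman (1990) studied how qualitative influences propagate through a network. VanderWeele and Robins (2009) related monotonic effects to the monotonicity of conditional expectations and derived a test for unmeasured confounding. Their test compares proportions within strata of the covariates, so a real-valued covariate must first be grouped, and grouping leaves residual confounding. Cochran (1968) studied the size of this residual. Ogburn and VanderWeele (2013) gave monotonicity conditions under which adjustment for a coarsened confounder reduces bias.

The difficulty is not peculiar to stratification. Robins and Ritov (1997) showed that one unrestricted continuous confounder rules out uniformly consistent estimation of an identified effect; see also Maclaren and Nicholson (2019) and Aronow et al. (2021). Shah and Peters (2020) proved a corresponding result for tests of conditional independence. The usual remedies are smoothness assumptions and parametric models. The work closest to ours is that of Hore et al. (2025), who obtain a valid test of conditional independence from stochastic monotonicity alone. They compare pairs of units whose covariate vectors are ordered. With several covariates there may be no such pairs, and a monotone function is arbitrary on a set of pairwise incomparable points.

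A signed graph, however, also restricts where the distribution of the covariates can concentrate. In this paper we determine exactly when these restrictions make a causal effect estimable. We do so for fully observed, coherent graphs with baseline covariates, under assumptions (A1)–(A3) below. The answer depends on products of signs along paths. An effect can be estimable although neither the propensity score nor the outcome regression can be learned uniformly, and it can fail to be estimable although every edge is signed. Identifiability can be decided in polynomial time (Tian and Pearl, 2002; Shpitser and Pearl, 2006), whereas estimability on these graphs turns out to be coNP-complete.

Section 2 fixes notation and Section 3 gives a motivating example. Section 4 defines the criterion. Section 5 states the main theorem and applies it to the example, and Section 6 concerns computational complexity. Section 7 discusses what remains open. Proofs are in Appendix A, except for the counterexamples establishing necessity, which are in Appendix B.

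## 2. Notation and Directed Acyclic Graphs

Let $G$ be a causal directed acyclic graph on $m$ variables, all observed. Signs refer to the weak monotonic effects of VanderWeele and Robins (2009). Thus a positive edge $V\to W$ requires $P(W>w\mid pa_W)$ to be non-decreasing in $V$, for every $w$ and all values of the other parents. A negative edge requires it to be non-increasing, and an unsigned edge imposes nothing. The sign of a path is the product of the signs of its edges. It is undefined if some edge is unsigned.

The variables are covariates, a vector $A$ of one or more treatments, and an outcome $Y\in[0,1]$. Each treatment has a given finite range $\{0,1,\dots\}$ with at least two values. A covariate is either *discrete*, with such a range, or *real*, with an arbitrary distribution on $\mathbb R$. We number the real covariates $1,\dots,d$, where $d\ge1$, so that ancestors come first, and write $X_v$ for the value of $v$. All other variables are called *discrete variables*. This includes $Y$, since only its mean will matter. Except in Corollary 2, we assume the following.

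- **(A1)** No covariate is a descendant of a treatment, and $Y$ has no children.
- **(A2)** Every discrete covariate and every treatment is a parent of $Y$.
- **(A3)** $P(A=a\mid\text{covariates})\ge\eta$ for every $a$. Here $\eta>0$ is fixed and is less than the reciprocal of the number of values of $A$.

The edges in (A2) may be signed or unsigned. The model $\mathcal M(G)$ consists of all choices of conditional distributions, one for each variable given its parents, that respect the signs and (A3). We wish to estimate the counterfactual means $\psi_a=E[Y_a]$ from $n$ independent observations. They are identified throughout $\mathcal M(G)$.

Using conditional quantile functions, we write each variable as $f_W(pa_W,U_W)$, with independent errors $U_W$ uniform on $(0,1)$. Each $f_W$ is non-decreasing in $U_W$ and monotone in each signed parent, in the direction of the sign. The letter $C$ denotes constants depending only on $G$, the finite ranges and $\eta$.

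## 3. Motivating Example

**Example 1.** VanderWeele and Robins (2009) consider smoking $A_1$, hypercholesterolemia $A_2$ and cardiovascular disease $Y$, with a measured confounder $Q$ and a positive edge $A_1\to Y$. If nothing unmeasured confounds $A_2$ and $Y$, then $E[Y\mid a_1,a_2,q]$ is non-decreasing in $a_1$. They test this inequality stratum by stratum.

Suppose that $Q$ consists of two real covariates, age $Q_1$ and income $Q_2$. For illustration, let $Q_1\to Q_2$ be positive. Let both covariates have negative edges to $A_1$ and positive edges to $A_2$. Let $Q_1\to Y$ be positive and $Q_2\to Y$ negative.

After the covariates are grouped, a violation of the inequality could be due to residual confounding by $Q$. We ask whether this residual can be made uniformly small. We also ask whether the answer changes if $Q_2\to A_2$ is negative.

## 4. On the Definition of a Residual Chain

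**Definition 1.** Let $S$ be a set of real covariates. A covariate $u\in S$ is *ambiguous for $W$ within $S$* if, among the directed paths from $u$ to $W$ whose nodes other than $W$ lie in $S$, there is one of undefined sign or there are two of opposite sign. When $S$ contains all the real covariates, we simply say that $u$ is ambiguous for $W$.

**Definition 2.** The graph is *coherent* if no real covariate is ambiguous for another real covariate.

On a coherent graph, let $\sigma(u,v)$ be the common sign of the directed paths from $u$ to $v$ through real covariates, when there is such a path, and put $\sigma(u,u)=1$. Coherence holds, for example, if all edges between real covariates are positive, or if these edges are signed and form a forest. It places no restriction on edges into or out of discrete variables.

**Definition 3.** A *clustering* is a partition of the real covariates into sets, called clusters, each of which has a *root* from which all its other members can be reached by directed paths inside the cluster.

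A cluster represents covariates that are nearly monotone copies of their root.

**Definition 4.** Fix a clustering and a discrete variable $W$, and let $S_0=\emptyset$. Suppose that a cluster $T$ is disjoint from $S_{j-1}$ and its root is ambiguous for $W$ within $S_{j-1}\cup T$. Then $W$ *absorbs* $T$, and we put $S_j=S_{j-1}\cup T$. Continue until no further cluster can be absorbed, and call the final set $S(W)$.

Ambiguity within a set persists when the set grows, so $S(W)$ does not depend on the order of absorption.

**Definition 5.** A *residual chain* consists of a clustering and a sequence $W_0,\dots,W_r$ of discrete variables such that $W_0$ is a treatment, $W_r=Y$, and $S(W_{i-1})\cap S(W_i)\neq\emptyset$ for $i=1,\dots,r$.

The same clustering must serve for every link of the chain.

**Example 2.** Take real covariates $u,v,x,z$, binary covariates $W_1,W_2$ and one treatment $A$. Besides the edges required by (A2), let there be

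- positive edges $u\to x$, $v\to x$, $x\to W_1$, $x\to W_2$;
- negative edges $u\to W_1$, $v\to W_2$;
- unsigned edges $u\to A$, $z\to W_1$, $z\to W_2$, $v\to Y$.

Both $W_1$ and $W_2$ absorb $\{z\}$. A link between $A$ and $W_1$ requires the cluster $\{u,x\}$, while a link between $W_2$ and $Y$ requires $\{v,x\}$. Hence there is no residual chain.

Now remove the sign from $x\to W_1$. Under the clustering $\{v,x\},\{u\},\{z\}$, the variable $W_1$ absorbs first $\{v,x\}$ and then $\{u\}$. Thus $A,W_1,Y$ is a residual chain.

## 5. Monotonic Effects and Estimability

For an integer $k\ge2$ put $k_v=k^{(2m)^{d-v}}$. A *$k$-stratification* divides the range of each real covariate $v$ into at most $4k_v$ intervals, called cells. Each cell must be a single point or have probability at most $1/k_v$. Earlier covariates are thus grouped more finely. The stratum $Z$ records these cells and the discrete covariates. With $\mu_a(z)=E[Y\mid A=a,Z=z]$, the residual confounding is

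$$\mathrm{rc}_a=\sum_z P(z)\,\bigl|\mu_a(z)-E[Y_a\mid Z=z]\bigr|.$$

Three lemmas lead to the main theorem. The first is a density version, allowing ties, of part of the lexicographic Ramsey theorem of Fishburn and Graham (1993). A *grid* in a product space is a product of three-point sets. A coordinate $u$ *leads* a function $c$ on a grid if, whenever $\omega_u\ne\omega'_u$, the difference $c(\omega)-c(\omega')$ is non-zero and its sign depends only on $(\omega_u,\omega'_u)$.

**Lemma 1.** *For each $m\ge2$ there are $C$ and $\beta\in(0,1]$ with the following property. Let $\nu$ be a product of $m$ atomless probability measures, and let $c_1,\dots,c_d$, with $d\le m$, be measurable integer-valued functions. Call a value $i$ of $c_v$ light if $\nu(c_v=i)\le\rho$. Then every set of measure greater than $C\rho^\beta$ contains a grid on which each $c_v$ either is led by some coordinate or is constant at a value that is not light.*

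For the second lemma, choose a representative point in each cell. The *rounded model* uses the original errors and gives each real covariate a state $(c_v,\tilde X_v)$.

- The cell $c_v$ is the one containing the value of $f_v$ when the real parents are set to the representatives of their cells $c_p$.
- The number $\tilde X_v$ is the point of the closure of $c_v$ nearest to the value of $f_v$ when the real parents are set to their values $\tilde X_p$.

Discrete variables keep their equations, with $\tilde X$ in place of $X$.

**Lemma 2.** *If $G$ is coherent then, for every member of $\mathcal M(G)$ and every $k$-stratification, the original and rounded models agree in all variables, cells and counterfactuals $Y_a$ with probability at least $1-C/k$.*

**Lemma 3.** *If $G$ is coherent and has no residual chain, then $\mathrm{rc}_a\le Ck^{-\beta/3}$ for every $a$, every member of $\mathcal M(G)$ and every $k$-stratification.*

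The *stratified estimator* is defined as follows. Put $L=\sum_v(2m)^{d-v}$ and $k=\lceil n^{1/(4L)}\rceil$. From the first half of the sample, compute the quantiles of $X_v$ at the levels $j/(2k_v)$ for $0<j<2k_v$. The cells are these points and the open intervals that remain when they are removed. From the second half, compute $\hat\psi_a=\sum_z\hat P(z)\hat\mu_a(z)$, taking an empty average to be zero.

**Theorem 1.** *Let $G$ be coherent and assume (A1)–(A3).*

*(a) If $G$ has no residual chain, there is $\gamma>0$ such that the stratified estimator satisfies*

$$\sup_{\mathcal M(G)}E|\hat\psi_a-\psi_a|\le Cn^{-\gamma}\qquad\text{for all } a \text{ and all } n\ge2.$$

*(b) If $G$ has a residual chain, there are treatment values $a,a'$ and $\delta>0$ such that, for every $n$ and every estimator $\hat\tau$,*

$$\sup_{\mathcal M(G)}P\bigl(|\hat\tau-(\psi_{a'}-\psi_a)|\ge\delta\bigr)\ge\tfrac12 .$$

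On these graphs, therefore, stratification is uniformly consistent whenever any method is. Without discrete covariates the criterion takes a simple form.

**Corollary 1.** *Let $G$ be coherent, assume (A1)–(A3), and suppose that all covariates are real. The means $\psi_a$ admit uniformly consistent estimators if and only if no covariate is ambiguous both for $Y$ and for some treatment.*

For a single treatment, the sufficiency extends to graphs that are not coherent or that contain mediators.

**Corollary 2.** *On any fully observed signed graph, let $A$ be one finite-valued variable with $P(A=a\mid pa_A)\ge\eta>0$ for all $a$, and let $Y\in[0,1]$ not be an ancestor of $A$. Suppose that for every other variable, either its directed paths to $A$ all have one sign, or its directed paths to $Y$ avoiding $A$ all have one sign. Then each $\psi_a$ can be estimated uniformly at a polynomial rate.*

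This is a form of double robustness in which the choice between treatment and outcome may be made separately for each covariate.

**Example 3.** Let $u,v,x$ be real. Let $u\to x$, $v\to x$, $x\to A$ and $x\to Y$ be positive, and let $u\to A$ and $v\to Y$ be negative. When $X_x=X_u$, the propensity score can be an arbitrary function of $X_u$, subject to positivity. When $X_x=X_v$, the outcome regression can be an arbitrary function of $X_v$. So neither can be learned uniformly. Yet $u$ is ambiguous only for $A$, $v$ only for $Y$, and $x$ for neither. The effect of $A$ on $Y$ is therefore estimable at a polynomial rate.

The bound on residual confounding also gives a test.

**Proposition 1.** *Under the conditions of Theorem 1(a), let $a'$ be obtained from $a$ by increasing a treatment whose edge to $Y$ is positive. Reject $\mathcal M(G)$ when*

$$\sum_z\hat P(z)\bigl(\hat\mu_a(z)-\hat\mu_{a'}(z)\bigr)_+>1/\log n .$$

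*The rejection probability tends to zero uniformly over $\mathcal M(G)$. It tends to one under every fixed distribution satisfying (A3) for which $E[Y\mid a,\text{covariates}]>E[Y\mid a',\text{covariates}]$ with positive probability.*

**Example 1 (Revisited).** Age is ambiguous for $Y$ but for neither treatment, and income is ambiguous for no variable. In the absence of unmeasured confounding, the controlled direct effects are therefore estimable. Proposition 1 extends the test of VanderWeele and Robins to this graph, allowing real covariates, finite-valued exposure and mediator, and any bounded outcome.

If instead $Q_2\to A_2$ is negative, age is ambiguous for both $A_2$ and $Y$. Every edge out of the covariates is still signed, but the means $E[Y_{a_1,a_2}]$ no longer admit uniformly consistent estimators.

## 6. The Complexity of the Criterion

In Example 2 two links compete for one covariate. Such competition can encode satisfiability.

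**Theorem 2.** *Deciding whether the means $\psi_a$ admit uniformly consistent estimators, given a coherent graph and assuming (A1)–(A3), is coNP-complete. This remains true with one binary treatment, binary discrete covariates, and only positive edges between real covariates.*

Unless P = NP, estimability under monotonic effects therefore cannot be decided by modifying the graph in polynomial time and then applying d-separation or the identification algorithm.

## 7. Concluding Remarks

On coherent graphs satisfying (A1)–(A3), residual chains are the only obstacle to uniformly consistent estimation. Several questions remain open. We have not characterized estimability on graphs that are not coherent, where Corollary 2 gives only a sufficient condition. Nor have we treated time-varying confounders. Assumption (A2) is needed only for necessity, and without it exclusion restrictions might help an estimator other than stratification. Finally, our exponent $\gamma$ depends on a Ramsey number and is very small. The theorem separates polynomial rates from impossibility but does not give the best rate.

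## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $E$ have measure $\alpha$. Draw $N$ independent points from each factor of $\nu$, where $N$ will depend only on $m$. Applying Jensen's inequality once for each coordinate, as in Erdős (1964), shows that all $N^m$ resulting points lie in $E$ with probability at least $\alpha^{N^m}$.

Two of these points whose indices differ in every coordinate are independent, so they share a light value of a given $c_v$ with probability at most $\rho$. Hence if $\alpha^{N^m}>mN^{2m}\rho$, there is an array inside $E$ in which no such pair shares a light value of any $c_v$. This determines $C$ and $\beta=N^{-m}$.

The product Ramsey theorem (Graham et al., 1990) states the following. If the $2\times\dots\times2$ subarrays of a sufficiently large $m$-dimensional array are colored with a given number of colors, then some subarray of any prescribed size has all its $2\times\dots\times2$ subarrays of one color. Color each by the order relations among the values of every $c_v$ at its corners. Take a monochromatic subarray of side $2m+2$, discard the last index on each axis, and label the others $-m,\dots,m$.

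The sign of $c_v(t')-c_v(t)$ now depends only on the signs of the coordinates of $t'-t$. Indeed, $t$ and $t'$ are corners of a small subarray that uses the discarded index wherever they agree.

Fix $v$, and reverse axes so that $c_v$ is non-decreasing in every coordinate. If $c_v$ is constant, its value is not light. Otherwise $c_v(1,\dots,1)>c_v(0)$. Write $(1,\dots,1)=\sum_u z_u$, where $z_u$ has entry $m$ in position $u$ and $-1$ elsewhere. The partial sums stay in the array, so some step $z_u$ strictly increases $c_v$.

It follows that $c_v(z)>c_v(0)$ for the vector $z$ with entry $1$ in position $u$ and $-1$ elsewhere. Every sign vector with entry $1$ in position $u$ dominates $z$. Hence $u$ leads $c_v$. Any three points on each axis give the required grid. ∎

### A.2 Proof of Lemma 2

Coherence gives the following fact, by induction along the graph. When the discrete covariates are held fixed, $X_v$ depends on $U_u$ only if $\sigma(u,v)$ is defined, and it is then monotone in $U_u$ with direction $\sigma(u,v)$.

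The two models agree unless, in the original model, replacing the real parents of some $v$ by the representatives of their cells changes the cell of $X_v$. Make these replacements one at a time. Fix $v$, a real parent $p$, a boundary between consecutive cells of $v$, and a value $b$ of the discrete covariates. Let $E$ be the set of error vectors at which the discrete covariates equal $b$ and the replacement of $p$ moves $f_v$ across this boundary. Let $E_i$ be the part of $E$ on which $X_p$ lies in cell $i$. Then $E_i$ is empty for one-point cells, so always $|E_i|\le1/k_p$.

No line parallel to an axis meets two of the sets $E_i$. Suppose otherwise, and let $U,U'\in E$ differ only in coordinate $u$ and give different cells of $p$. Label them so that $\sigma(u,v)(U'_u-U_u)>0$. From $U$ to $U'$, every real parent of $v$ and its representative move weakly in the direction that raises $f_v$. For $p$, the whole new cell lies beyond the old one. So both values of $f_v$ at $U'$, before and after replacing $p$, are at least as large as both values at $U$. The two pairs cannot both straddle the boundary.

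The Loomis–Whitney (1949) inequality states that $|E_i|^{m-1}\le\prod_u|\mathrm{pr}_uE_i|$, where $\mathrm{pr}_u$ deletes coordinate $u$. For each $u$ the sets $\mathrm{pr}_uE_i$ are disjoint. The arithmetic-geometric mean inequality therefore gives

$$\sum_i|E_i|^{(m-1)/m}\le\frac1m\sum_u\sum_i|\mathrm{pr}_uE_i|\le1 .$$

Thus $|E|\le k_p^{-1/m}\le k_v^{-2}$. Summing over fewer than $4k_v$ boundaries, and over $v$, $p$ and $b$, gives the bound $C/k$. ∎

### A.3 Proof of Lemma 3

Replacing $Y$ by a binary variable with the same conditional mean preserves the signs and $\mathrm{rc}_a$, so we take $Y$ to be binary. By (A3), $\mathrm{rc}_a\le\kappa/\eta$, where

$$\kappa=\sum_zP(z)\,\bigl|\mathrm{Cov}(1\{A=a\},Y_a\mid Z=z)\bigr|.$$

The map $(x,y,s)\mapsto xy/s$ is Lipschitz on $0\le x,y\le s$. Hence $\kappa$ is Lipschitz in the law of $(Z,A,Y_a)$ with respect to total variation. By Lemma 2, it suffices to bound $\kappa$ in the rounded model, in which we work from now on.

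In this model every cell that is not a single point has probability at most $\rho=C/k$. Order states coordinatewise. The state of a real covariate is then monotone in the states of its real parents, in the directions of the signs. Any state with a higher cell dominates any state with a lower cell. The fact at the start of A.2 holds for the cells $c_v$.

**Step 1: boxes.** Fix a value $b$ of the discrete covariates. On the right-hand side of every equation, freeze the discrete covariates at $b$ and the treatments at $a$. Let $D_W(U)$ be the resulting output of the equation for the discrete variable $W$. Put

$$g=1\{D_W=b_W\text{ for all discrete covariates }W\},$$
$$e=1\{D_W=a_W\text{ for all treatments }W\},\qquad y=D_Y.$$

Then $g$ indicates that the actual discrete covariates equal $b$. On this event, $e=1\{A=a\}$ and $y=Y_a$.

In the frozen system, $c_v$ is a function of earlier cells and $U_v$, and is non-decreasing in $U_v$. The errors producing a given vector of cells therefore form a box $Q$. The box has an interval side $I_v$ for each real $v$, and side $(0,1)$ for each discrete variable. The strata with discrete covariates $b$ are the sets $Q\cap\{g=1\}$.

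For $U,U'$ independent and uniform on $Q$, put

$$\Delta_Q=E\bigl[g(U)g(U')e(U)\{y(U)-y(U')\}\bigr].$$

The covariance in the corresponding stratum is $\Delta_Q/(E_Qg)^2$. Its absolute value is at most one, and so is at most its own square root. These strata thus contribute to $\kappa$ at most

$$\sum_Q|Q|\,|\Delta_Q|^{1/2}\le\Bigl(\sum_Q|Q|\,|\Delta_Q|\Bigr)^{1/2}. \tag{1}$$

**Step 2: an exchange.** We use a two-copy exchange in the spirit of van den Berg (1993). For a set $h$ of variables, let $U^h$ take its coordinates in $h$ from $U'$ and the others from $U$. All these hybrids lie in $Q$. The *table* of the pair is the array $(D_W(U^h))_{W,h}$. There are at most $C$ possible tables.

A set $J$ of variables *splits* a table if:

- $J$ contains $Y$ and no treatment;
- for $W\in J$, the entry depends on $h$ only through $h\cap J$;
- for $W\notin J$, the entry depends on $h$ only through $h\setminus J$.

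For a pair whose table can be split, take the first splitting set $J$ in a fixed list and exchange the coordinates of $U$ and $U'$ in $J$. This does not change the collection of splitting sets, so it is a measure-preserving involution. It preserves $g(U)g(U')$ and $e(U)$, and it exchanges $y(U)$ with $y(U')$. Such pairs therefore contribute zero to $\Delta_Q$.

Let $\lambda$ be the law under which $U$ is uniform and $U'$ is uniform on the box containing $U$. Let $\mathcal B$ be the set of pairs that lie in a common box, have $g(U)=1$, and have a table that cannot be split. We have shown that

$$\sum_Q|Q|\,|\Delta_Q|\le\lambda(\mathcal B). \tag{2}$$

**Step 3: comparison with a product measure.** Put $\theta=1/(4k_1k)$. Given the earlier cells, the possible sides $I_v$ partition $(0,1)$ into at most $4k_1$ intervals. Boxes with some side shorter than $\theta$ thus have total volume at most $d/k$.

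Let $\nu$ make the pairs $\omega_W=(U_W,U'_W)$ independent across variables. For a discrete variable, let the pair be uniform. For a real covariate, give it the density

$$\frac1{\Lambda(\|U_v-U'_v\|+\theta)},\qquad \Lambda=2\log\Bigl(1+\frac1{2\theta}\Bigr),$$

where $\|\cdot\|$ is the distance to the nearest integer. Under $\nu$, the vector $U$ is uniform.

On $Q\times Q$ the density of $\lambda$ is $\prod_v|I_v|^{-1}$. If all sides have length at least $\theta$, then $\|U_v-U'_v\|+\theta\le2|I_v|$. Hence

$$\lambda(\mathcal B)\le d/k+(2\Lambda)^d\,\nu(\mathcal B). \tag{3}$$

We claim that $\nu(\mathcal B)\le Ck^{-\beta}$. Since $\Lambda\le C\log k$, the lemma then follows from (1)–(3) by summing over $b$.

If the claim fails for a sufficiently large $C$, Lemma 1 applies to the pairs in $\mathcal B$ having some one table. We apply it with $c_v(\omega)$ equal to the index of the actual cell of $v$ at $U$. On $\mathcal B$ this is also the frozen cell of every hybrid. We obtain a grid in $\mathcal B$ on which the table is constant, and each $c_v$ either has a leading coordinate or is a constant one-point cell. We will show that this table can be split, which is a contradiction.

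**Step 4: the grid defines a clustering.** Suppose that $u$ leads $c_v$. Comparing grid points that differ only in coordinate $u$ shows three things: $\sigma(u,v)$ is defined, the three values of $U_u$ are distinct, and $c_v$ moves with $U_u$ in direction $\sigma(u,v)$. Choose a grid point $\omega^0$ at which every leading coordinate has its middle value of $U_u$.

If $u\neq v$, then $u$ also leads the cell of some real parent of $v$. Suppose not. Starting from $\omega^0$, move $U_u$ in direction $\sigma(u,v)$, and move each coordinate $w$ that leads a parent of $v$ in direction $-\sigma(w,v)$. Then $c_v$ strictly increases, because $u$ leads it. But $U_v$ is unchanged, and by coherence every parent cell stays fixed or moves in the direction that lowers $c_v$. This is impossible.

By iteration, the covariates led by $u$ form a cluster with root $u$. Put each covariate with a constant cell in a cluster of its own. This gives a clustering.

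**Step 5: the table can be split.** Fix a discrete variable $W$ and write $S=S(W)$. Call a real covariate $p\notin S$ an *input* if it has a directed path to $W$ with interior in $S$. The output $D_W$ is a function of the states of the inputs and the errors in $S\cup\{W\}$.

Let $T$ be a cluster containing an input, and let $u$ be its root. Since $T$ is not absorbed, all directed paths from $u$ to $W$ through $S\cup T$ have one sign $\tau_T$. For an input $p\in T$, all paths from $p$ to $W$ with interior in $S$ consequently have sign $\sigma(u,p)\tau_T$. So $D_W$ is monotone in the state of $p$, in this direction.

Obtain $\omega^+$ from $\omega^0$ by moving the root of each such cluster in direction $\tau_T$, leaving alone the clusters with constant cells. Every input then either keeps its one-point cell, or moves strictly to another cell in the direction that raises $D_W$. No coordinate in $S\cup\{W\}$ has moved. Thus, whenever $h$ and $h'$ agree on $S\cup\{W\}$,

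$$D_W(\omega^0,h')\le D_W(\omega^+,h)=D_W(\omega^0,h).$$

Here $D_W(\omega,h)$ denotes an entry of the table at $\omega$, and the equality holds because the table is constant on the grid. Interchanging $h$ and $h'$ gives equality throughout. The entry for $W$ therefore depends only on $h\cap(S(W)\cup\{W\})$.

Join two discrete variables when their absorbed sets intersect. Let $J$ be the union of the sets $S(W)\cup\{W\}$ over the connected component of $Y$. Since there is no residual chain, $J$ contains no treatment. For $W$ outside this component, $S(W)\cup\{W\}$ is disjoint from $J$. Hence $J$ splits the table. ∎

### A.4 Proof of Theorem 1(a)

Each open cell of $v$ has empirical probability at most $1/(2k_v)$ in the first half of the sample. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(\sup|\hat F-F|>t)\le2e^{-2n't^2}$ for a sample of size $n'$. Since $k_v\le Cn^{1/4}$, the cells form a $k$-stratification except with probability at most $Ce^{-\sqrt n/C}$.

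Condition on the first half. There are at most $Cn^{1/4}$ strata. The usual binomial bounds and (A3) give

$$E|\hat P(z)-P(z)|\le C\sqrt{P(z)/n},\qquad E|\hat\mu_a(z)-\mu_a(z)|\le C/\sqrt{nP(z)}.$$

By the Cauchy–Schwarz inequality,

$$E\sum_z\bigl|\hat P(z)\hat\mu_a(z)-P(z)\mu_a(z)\bigr|\le Cn^{-3/8}. \tag{4}$$

Finally, $|\sum_zP(z)\mu_a(z)-\psi_a|\le\mathrm{rc}_a$. Lemma 3 gives the result with $\gamma=\beta/(12L)$. ∎

### A.5 Proof of Corollary 1

With no discrete covariates, a shortest residual chain consists of a treatment and $Y$. The root of a cluster absorbed by both is ambiguous for both.

Conversely, suppose that $u$ is ambiguous for both. Take $u$ and its real descendants as one cluster, and let the other clusters be singletons. Both variables absorb the cluster of $u$. Now apply Theorem 1. ∎

### A.6 Proof of Corollary 2

Let $K$ be the set of variables that have a directed path to $A$ and a directed path to $Y$ avoiding $A$. This set contains the parents of its members. Regard all its members as real. The graph on $K$ is coherent, since a variable ambiguous for another member of $K$ would violate the hypothesis.

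Substitute out the other ancestors of $A$, and the other variables that reach $Y$ avoiding $A$. These two sets are disjoint, so the resulting equations for $A$ and $Y$ have independent errors. We obtain a graph on $K\cup\{A,Y\}$, in which we include an unsigned edge $A\to Y$. An edge from $K$ to $A$ or $Y$ is signed when all the paths it replaces have one sign, because the composed equation is then monotone.

No member of $K$ is ambiguous for both $A$ and $Y$ on this graph. By A.5 there is no residual chain, and Theorem 1(a) applies, after decreasing $\eta$ if necessary. ∎

### A.7 Proof of Proposition 1

The sampling bounds in A.4 use only (A3). By (4), the statistic differs by at most $Cn^{-3/8}$ in mean from

$$V=\sum_zP(z)\bigl(\mu_a(z)-\mu_{a'}(z)\bigr)_+ .$$

Under $\mathcal M(G)$ we have $E[Y_a\mid Z]\le E[Y_{a'}\mid Z]$, so $V\le\mathrm{rc}_a+\mathrm{rc}_{a'}$. Lemma 3 and Markov's inequality give the first assertion.

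Now fix a distribution satisfying (A3), with marginal distribution functions $F_v$. Any bounded function $\phi$ of the covariates can be approximated in $L^1$ by uniformly continuous functions of the $F_v(X_v)$ and the discrete covariates. Each $F_v$ varies by at most $1/k$ on a cell. Hence $E[\phi\mid Z]\to\phi$ in $L^1$ as $k\to\infty$, uniformly over $k$-stratifications.

Apply this to the conditional means of $1\{A=a\}$ and $Y1\{A=a\}$ given the covariates, and likewise for $a'$. By (A3), $V$ converges in probability to

$$E\bigl(E[Y\mid a,\text{covariates}]-E[Y\mid a',\text{covariates}]\bigr)_+ .$$

This is positive under the stated alternative. ∎

### A.8 Proof of Theorem 2

Ambiguity within a set can be checked by propagating signs in topological order. A residual chain can thus be verified in polynomial time, and by Theorem 1 the problem is in coNP.

For hardness we use the standard encoding of satisfiability by disjoint paths in an acyclic graph (cf. Even et al., 1976). Given a formula in conjunctive normal form, make a node for each occurrence of a literal. For each variable, make a source and a sink joined by two directed tracks, one through its positive occurrences and one through its negative occurrences. For each clause, make a source with an edge to each of its occurrences, and a sink with an edge from each.

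List the source-sink pairs as $(s_i,t_i)$ for $i=1,\dots,r$. They can be joined by node-disjoint directed paths exactly when the formula is satisfiable. Indeed, each variable must use one whole track, which marks its false literal, and each clause needs an occurrence on an unused track.

Declare all these nodes real and all these edges positive. Add parentless real covariates $z_1,\dots,z_r$ and discrete variables $W_0,P_1,W_1,\dots,P_r,W_r$. Here $W_0$ is the treatment, $W_r=Y$, and all but $Y$ are binary. For each $i$, add

- unsigned edges $z_i\to W_{i-1}$, $z_i\to P_i$ and $s_i\to P_i$;
- a negative edge $s_i\to W_i$ and a positive edge $t_i\to W_i$.

Add the edges required by (A2). The resulting graph is coherent.

In any clustering, $\{z_i\}$ is a cluster and $s_i$ is the root of a cluster $T_i$. The cluster $\{z_i\}$ is absorbed by exactly $W_{i-1}$ and $P_i$. The cluster $T_i$ is always absorbed by $P_i$, and it is absorbed by $W_i$ if and only if $t_i\in T_i$. There are no other absorptions, because all other paths from real covariates through real covariates are positive.

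A residual chain therefore exists if and only if some clustering has $t_i\in T_i$ for all $i$. This is equivalent to the existence of the disjoint paths. ∎

## Appendix B. Counterexamples

This appendix proves Theorem 1(b). The use of randomly chosen mechanisms follows Robins and Ritov (1997), and the hiding of information in low-order digits follows Shah and Peters (2020). Here every mechanism must in addition respect the signs.

Fix a clustering that has a residual chain, and let $W_0,\dots,W_r$ be a shortest chain for it. Its interior members are discrete covariates, and non-consecutive members absorb no common cluster.

We use the following extension principle. An order-preserving real function on a finite subset of a partially ordered set extends to the whole set. At $x$, take its largest value at a point of the subset below or equal to $x$, or its overall minimum if there is no such point.

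### B.1 The Real Covariates

Fix a large integer $N$ and a small $\zeta\in(0,1/4)$. A *codebook* specifies the following, independently for every cluster $T$ and every $i\in\{1,\dots,N\}$:

- a *mode* $M_T(i)$, uniform among the members of the chain that absorb $T$, if there are any;
- for each $v\in T$, an independent offset $o_v(i)$, uniform on $[0,1/2]$.

Each codebook will define two members of $\mathcal M(G)$. In both, a unit draws independent labels $t_T$, uniform on $\{1,\dots,N\}$. The label $t_T$ is the error term of the root of $T$. We define the covariates as functions of $t=(t_T)$.

For $v$ in the cluster $T$ with root $u$, put $\pi_0(v)=\sigma(u,v)t_T$. Let $W$ be a member of the chain. Suppose that it absorbs $T_1,\dots,T_J$ in that order, and let $S_j=T_1\cup\dots\cup T_j$. For $v\in S(W)$, put $\pi_0^W(v)=\pi_0(v)$. In order of increasing $j$, and for each $j$ in topological order, define

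$$\pi_j^W(v)=\pi_{j-1}^W(v)+\varepsilon\,1\{M_T(t_T)=W\}\sum_{p\in pa_v\cap S_j}\sigma(p,v)\,\pi_j^W(p). \tag{5}$$

Each $\varepsilon>0$ is chosen separately. It is taken so small that $|\pi^W_j(v)-\pi_0(v)|<\zeta$, and that every strict inequality between two values of $\pi^W_{j-1}(v)$ persists for $\pi^W_j(v)$. Since there are finitely many label vectors and assignments of modes, one choice serves for all codebooks.

Set $X_v=o_v(t_T)+\pi^W_J(v)$, where $W=M_T(t_T)$ and $J$ is the number of clusters that $W$ absorbs. If $T$ has no mode, set $X_v=o_v(t_T)+\pi_0(v)$. Then

$$\text{if }\pi_0(v)\text{ or some }\pi_j^W(v)\text{ is strictly larger at }t'\text{ than at }t,\text{ so is }X_v. \tag{6}$$

Indeed, if $t_T\neq t'_T$, all these quantities are ordered as $\pi_0(v)$ is. If $t_T=t'_T$, then $\pi^W_j(v)$ can change only when the mode is $W$, and strict inequalities persist.

For any variable $V$, write $t\preceq_Vt'$ if, from $t$ to $t'$, its real parents with positive edges do not decrease, those with negative edges do not increase, and those with unsigned edges do not change.

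Let $v\in T$ and $t\preceq_vt'$. If $v$ is the root, assume also that $t_T=t'_T$. If it is not the root, it has a parent in $T$, and (6) shows that $\pi_0(v)$ does not decrease. If $\pi_0(v)$ increases, so does $X_v$. If it is unchanged, then so are the mode and the offset, and by (6) no summand in (5) decreases.

In all cases $X_v(t)\le X_v(t')$. By the extension principle, $X_v$ is produced by a structural equation that respects the signs.

### B.2 What the Discrete Variables Can Detect

Let $B_i(t)$ indicate that every cluster absorbed by $W_i$ is in mode $W_i$. We claim that $B_i(t)=B_i(t')$ whenever $t$ and $t'$ are comparable under $\preceq_{W_i}$.

Write $W=W_i$ and suppose that $B_i(t)=1$. It suffices to show that $t$ and $t'$ agree on $T_1,\dots,T_J$. Suppose that they first differ on $T_j$, with root $u$, and let $s$ be the sign of $t'_{T_j}-t_{T_j}$.

For $v\in S_{j-1}$, the quantity $\pi^W_{j-1}(v)$ depends only on the labels of $T_1,\dots,T_{j-1}$. It is therefore unchanged, and these clusters are in mode $W$ at both $t$ and $t'$. Now use induction in topological order over $v\in S_j$. If $v$ is reachable from $u$ inside $S_j$, then $\pi_j^W(v)$ moves strictly in direction $s\,\sigma(u,v)$, and otherwise it does not move. For $v\in T_j$ this follows from the change in $\pi_0(v)$. For $v\in S_{j-1}$ it follows from (5), since by coherence all summands that move do so in the same direction.

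By (6), each reachable $X_v$ moves strictly in direction $s\,\sigma(u,v)$. But $u$ is ambiguous for $W$ within $S_j$. So either an unsigned parent of $W$ moves, or two signed parents push $W$ in opposite directions. This contradicts comparability and proves the claim.

Hence $B_i$ extends to a $\{0,1\}$-valued function of the real parents of $W_i$ that respects the signs.

### B.3 Dependence Along the Chain

In this subsection, probabilities refer to one unit and are averaged over the codebook, so the modes of the clusters are independent. Let $q_i=P(B_i=1)>0$ and $I=1\{B_1=\dots=B_{r-1}=0\}$. Then $P(I=1)>0$, since $I=1$ when every cluster takes its last absorber in the chain as its mode.

Consecutive $B_i$ cannot both equal one, and $B_j$ is independent of $(B_0,\dots,B_{j-2})$. Put $F_{i,j}=P(B_i=\dots=B_j=0)$, with value one for an empty range. As in Shearer (1985),

$$F_{i,j}=F_{i,j-1}-q_jF_{i,j-2}\qquad(j>i).$$

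Thus $H_j=F_{0,j}F_{1,j-1}-F_{0,j-1}F_{1,j}$ satisfies $H_1=-q_0q_1$ and $H_j=q_jH_{j-1}$. Consequently

$$\mathrm{Cov}(B_0,B_r\mid I=1)=\frac{H_r}{F_{1,r-1}^2}=-\frac{q_0\cdots q_r}{P(I=1)^2}<0. \tag{7}$$

### B.4 Two Indistinguishable Families

Set $W_i=B_i$ for $0<i<r$. Let the other discrete covariates be zero, and let the other treatments be independent and uniform. Let $W_0$ be uniform when $B_0=0$. When $B_0=1$, move a fixed positive mass from the value $0$ to the value $1$, small enough to preserve (A3).

Let $\phi_j=E[B_r\mid I=1,W_0=j]$, again averaged over the codebook. By (7), $\phi_0>\phi_1$. These numbers do not depend on $N$ or $\zeta$.

Let $\ell$ be an affine function of the discrete parents of $Y$, with values in $[1/4,3/4]$ and non-zero slopes that agree with the signs. Choose $\xi>0$ smaller than $1/4$ and smaller than the absolute value of every slope. Let $Y$ be binary, with conditional mean

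$$\ell+\xi IB_r\quad\text{in the first model},\qquad \ell+\xi I\phi_{W_0}\quad\text{in the second}.$$

Here $I$ is computed from $W_1,\dots,W_{r-1}$, as (A2) permits. By B.1, B.2 and the choice of $\xi$, both models belong to $\mathcal M(G)$.

Let $a$ set all treatments to zero, and let $a'$ differ from it only in setting $W_0=1$. In the first model, $\psi_{a'}-\psi_a$ is the slope of $\ell$ in $W_0$. In the second, it is smaller by $\xi(\phi_0-\phi_1)P(I=1\mid\text{codebook})$. By the law of large numbers for the frequencies of the modes, this difference converges in probability as $N\to\infty$ to

$$3\delta:=\xi(\phi_0-\phi_1)P(I=1)>0.$$

Now draw a codebook and then $n$ units. Except with probability at most $dn^2/N$, no two units share a label in any cluster. Given distinct labels, the modes and offsets that the units use are independent.

Given the labels and modes, each observed $X_v$ equals $\pi_0(v)$, plus an independent uniform offset, plus a shift smaller than $\zeta$. Removing all these shifts, while keeping the discrete variables, changes the law of the data by at most $2dn\zeta$ in total variation. After this removal the real covariates are independent of the discrete variables. The discrete variables have the same joint law in the two models, by the definition of $\phi_j$.

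For fixed $n$, the total variation distance between the two mixtures therefore tends to zero as $N\to\infty$ and $\zeta\to0$. With probability tending to one, their values of $\psi_{a'}-\psi_a$ differ by at least $2\delta$. For any estimator, the probabilities of an error of at least $\delta$ under the two mixtures thus sum to at least $1-o(1)$. The supremum of the error probability over $\mathcal M(G)$ is consequently at least $1/2$. ∎
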